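# WHICH OF TWO BOXES COMES FIRST WHEN ONLY M OF N CAN BE OPENED

Claude

*Autonomous unpublished manuscript*

S. Ikuta [1] showed that Pandora's Rule survives a limit on the number of openings if all the boxes are stochastically ordered in agreement with their reservation prices. This paper asks what follows when only two boxes are known to be ordered. The worse of the two may then have to be opened first. For two boxes with equal time lags, we prove that the stochastically better one can be put first, whatever the other boxes are and whenever it costs no more, if and only if it also dominates in the reversed hazard rate order. With finitely many reward values, the problem is therefore solvable in polynomial time if the boxes form a bounded number of such chains. In contrast, it is NP-hard when all boxes but one form a chain in Ikuta's sense, even with equal costs, no discounting, and M = N−1.

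## INTRODUCTION

In the search problem of M.L. Weitzman [2] there are N closed boxes. Box i is described by

1. the distribution function $F_i$ of its reward $X_i$,
2. an opening cost $c_i\ge 0$, and
3. a discount factor $\beta_i\in(0,1]$, determined by the time lag before the reward is seen.

The rewards are independent and nonnegative, with finite means. A searcher holding an initial reward $y_0\ge0$ opens boxes one at a time, and on stopping receives the largest reward in hand. She maximizes the expected discounted reward net of costs. Here she may open at most M boxes, M < N.

This limit destroys the optimality of Weitzman's solution, Pandora's Rule. Ikuta [1] restored it by assuming that the boxes, numbered in decreasing order of reservation price, satisfy

$$(1)\qquad \beta_1F_1\le\beta_2F_2\le\cdots\le\beta_NF_N .$$

A whole collection of boxes is seldom ordered in this way, but many pairs within it may be. It is natural to hope that each such pair can be opened in its own order. So we ask: *what must be known about two boxes in order to decide which comes first, without knowing anything about the others?*

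Let us say that $F_1$ has **priority** over $F_2$ if opening box 1 is at least as good as opening box 2 in every problem containing two boxes with these distributions, $\beta_1=\beta_2$ and $c_1\le c_2$. The other boxes, the limit M and the initial reward are arbitrary. The answer involves the *reversed hazard rate order*,

$$(2)\qquad F_1(a)F_2(b)\le F_1(b)F_2(a)\quad\text{for all }a<b,$$

which says that $F_1/F_2$ is nondecreasing. It is stronger than stochastic dominance and weaker than the likelihood ratio order [3]. We prove that (2) implies priority. We also prove the converse for every pair with $F_1\le F_2$, and for every pair with $F_2$ continuous. Thus, however much better box 1 is, any violation of (2) forces the searcher, in some problem, to begin with box 2.

The next section gives the functional equation. The section after it reviews earlier work, finds the exact form of condition (1), and shows by four dice that (1) fails as a rule for pairs. The fourth section characterizes priority and derives an algorithm. The last section shows that a single exception to (1) makes the problem NP-hard.

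## FUNCTIONAL EQUATION

For a function $f$ on $[0,\infty)$, put

$$(3)\qquad T_if(y)=-c_i+\beta_iE f(\max\{y,X_i\}).$$

Let $v_m(L,y)$ be the optimal value when L is the set of closed boxes, m openings remain, and y is the largest reward in hand. Write $L_i=L-\{i\}$, and abbreviate $L\cup\{i\}$ to $L+i$. Then $v_0(L,y)=y$ and

$$(4)\qquad v_m(L,y)=\max\Big\{y,\ \max_{i\in L}T_iv_{m-1}(L_i,\cdot)(y)\Big\}.$$

Choosing a maximizing action in every state gives an optimal strategy, so we consider only deterministic strategies. As in [1], define the nonincreasing function

$$(5)\qquad K_i(y)=\beta_iE\max\{y,X_i\}-y-c_i$$

and the *reservation price* $h_i=\sup\{y\ge0\mid K_i(y)>0\}$, with $\sup\emptyset=0$. We write $x^+=\max\{x,0\}$, and $I(\cdot)$ for an indicator.

## PANDORA'S RULE UNDER A LIMIT

In this section, until the example, let $h_1\ge\cdots\ge h_N$. Pandora's Rule opens the closed box i with the smallest number if $y<h_i$ and an opening remains; otherwise it stops. Ikuta's proof of its optimality under (1) differentiates the values of the competing first openings with respect to y. Condition (1) controls the sign of the differences, so that each comparison reduces to one at a single reservation price. He calls (1) necessary, but what his argument addresses is sufficiency.

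Other work has taken different directions. Vishwanath [4] used stochastic orderings of the whole collection to fix the order of a parallel search. Olszewski and Weber [5] and Choi [6] determine which payoffs admit index rules. Choi compares boxes in pairs, but assumes that opening a free box does no harm, which is false under a limit. For the problem with a limit there are constant-factor approximations [7]. When all boxes are free and undiscounted it is called adaptive ProbeMax and has approximation schemes [8, 9]. I know of no earlier characterization of priority.

We first record the exact condition for the whole collection. It is essentially the conclusion of Lemma 1 in [1], and so is implied by (1).

**PROPOSITION 1.** Pandora's Rule is optimal in every state $(m,L,y)$ with $1\le m\le M$ and $|L|=N-M+m$ if and only if

$$(6)\qquad K_i(y)^+\ge K_j(y)^+\quad\text{for all }y\ge0,\ i\le M,\ j>i .$$

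*Proof:* For necessity, take m = 1 and a set L that contains j and has smallest element i. The Rule earns $y+K_i(y)^+$, and $y+K_j(y)^+$ is attainable.

For sufficiency, let $U(A,y)$ be the value of the set A without a limit. We use the known formula

$$(7)\qquad U(A,y)=E\max\{y,\max_{i\in A}\kappa_i\},$$

where the $\kappa_i\ge0$ are independent and $E(\kappa_i-y)^+=K_i(y)^+$. This is equation (25) of [1] in integrated form; see also [10, 11].

We show by induction on m that $v_m(L,\cdot)=U(A^*,\cdot)$, where $A^*$ consists of the m smallest elements of L. These are all at most M, and the Rule attains $U(A^*,\cdot)$. By the induction hypothesis, opening i first earns at most $U(A+i,y)$, where A consists of the m−1 smallest elements of $L_i$. Either $A+i=A^*$, or $A^*=A+j$ with $j<i$. With $\kappa=\max\{y,\max_{k\in A}\kappa_k\}$, formula (7) gives $U(A+i,y)=E[\kappa+K_i(\kappa)^+]$. By (6), this is at most $U(A^*,y)$. □

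Neither (6) nor (1) can be applied to a single pair. Let M = 3 and $y_0=0$, and take four free, undiscounted boxes whose rewards are throws of the following dice. The last column is computed from (4), with S the set of all four boxes.

| box i | faces | $36\,v_2(S_i,y)$ at y = 0, 2, 3, 4, 5 |
|---|---|---|
| 1 | 0, 3, 4, 4, 4, 4 | 135, 137, 143, 155, 180 |
| 2 | 0, 2, 4, 4, 4, 4 | 139, 140, 143, 155, 180 |
| 3 | 0, 0, 0, 3, 4, 5 | 140, 142, 144, 150, 180 |
| 4 | 2, 2, 2, 2, 4, 5 | 140, 142, 144, 150, 180 |

Beginning with boxes 1, 2, 3, 4 earns 898, 899, 894, 898 respectively, each divided by 216. Box 2 is box 1 with one face lowered, and yet it is the only optimal first choice.

## PRIORITY BETWEEN TWO BOXES

The box opened first serves as a signal about $\max\{X_1,X_2\}$, and this signal guides the openings made before the other box is reached. A smaller reward can be the better signal, in the sense of a decision problem [12]. The following theorem says exactly when this can be exploited.

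**THEOREM 1.**

(a) If (2) holds, then $F_1$ has priority over $F_2$.

(b) Suppose (2) fails for some $a<b$ with $F_2(a)>0$. Then there is an undiscounted problem, with $c_1=c_2=0$ and with finitely supported rewards in the other boxes, in which opening box 2 is the only optimal first action.

(c) If $F_1\le F_2$, or if $F_2$ is continuous, then $F_1$ has priority over $F_2$ if and only if (2) holds.

*Proof of (a):* Letting $b\to\infty$ in (2) gives $F_1\le F_2$. Let H be the right-continuous version of the function equal to $F_1/F_2$ where $F_2>0$, and to 0 elsewhere. Then H is a distribution function and $F_1=HF_2$. We thus have the standard representation of $X_1$, in law, as $\max\{X_2,W\}$ with W independent and distributed according to H. Define

$$(8)\qquad Rf(y)=Ef(\max\{y,W\})+c_2-c_1 .$$

The operators R and $T_k$ are monotone, and R maps the function y to a function at least as large. Direct calculation gives

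$$(9)\qquad RT_2f=T_1f,\qquad RT_kf-T_kRf=(1-\beta_k)(c_2-c_1)\ge0\quad\text{for every }k .$$

We claim that, for every L containing neither 1 nor 2,

$$(10)\qquad v_m(L+1,\cdot)\le Rv_m(L+2,\cdot).$$

The right side is at least y. This settles m = 0, and also the action of stopping for every m. For the other actions in (4), we use (9) and induction:

$$T_1v_{m-1}(L,\cdot)=RT_2v_{m-1}(L,\cdot)\le Rv_m(L+2,\cdot),$$

$$T_kv_{m-1}(L_k+1,\cdot)\le T_kRv_{m-1}(L_k+2,\cdot)\le RT_kv_{m-1}(L_k+2,\cdot)\le Rv_m(L+2,\cdot)\qquad(k\in L).$$

This proves (10). Consequently

$$T_2v_{m-1}(L+1,\cdot)\le T_2Rv_{m-1}(L+2,\cdot)\le RT_2v_{m-1}(L+2,\cdot)=T_1v_{m-1}(L+2,\cdot),$$

which is the assertion.

*Proof of (b):* Box 1 may have a real advantage, since a large $X_1$ can make box 2 unnecessary and so save an opening. We construct a problem in which the signal is used n times, whereas an opening can be saved only a bounded number of times.

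*Step 1. A decision for which $X_2$ is the better signal.* Put $Z=\max\{X_1,X_2\}$. The failure of (2) implies $F_1(a)>0$, so $\lambda=\min\{F_1(a),F_2(a)\}$ is positive. Let $\varphi(y)=\lambda I(y\le b)-I(y\le a)$. Then

$$E[\varphi(Z)\mid X_2]^+=\lambda F_1(b)\,I(a<X_2\le b),$$

and symmetrically for $X_1$. Hence

$$(11)\qquad E\big(E[\varphi(Z)\mid X_2]^+\big)-E\big(E[\varphi(Z)\mid X_1]^+\big)=\lambda\big(F_1(a)F_2(b)-F_1(b)F_2(a)\big)>0 .$$

For $0<\eta<1$ define

$$g_P(y)=\lambda(b+\eta-y)^++(a-y)^+,\qquad g_Q(y)=\lambda(b-y)^++(a+\eta-y)^+ .$$

As $\eta\downarrow0$, the function $(g_P-g_Q)/\eta$ converges boundedly to $\varphi$. Fix η so small that the left side of (11) stays positive when φ is replaced by $g_P-g_Q$. Multiply $g_P$ and $g_Q$ by a common positive constant so that both are at most 1 on $[0,\infty)$. For $w\in\{P,Q\}$ we can write $g_w(y)=\int(x-y)^+d\nu_w(x)$, where $\nu_w$ is a finite measure on two points of $[0,b+1]$. Put

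$$\psi_i=\max_{w}E[g_w(Z)\mid X_i],\qquad i=1,2 .$$

Then $0\le\psi_i\le1$ and $E\psi_i=Eg_Q(Z)+E\big(E[g_P(Z)-g_Q(Z)\mid X_i]^+\big)$. Therefore

$$(12)\qquad \Delta=E\psi_2-E\psi_1>0 .$$

*Step 2. The other boxes.* Fix an integer $n>8/\Delta$, and put $C=8n$, $\delta=1/(C+1)$, $M=2n+2$ and $y_0=0$. We shall choose ε small, and then B large. Add the following boxes.

- A *gate*, with cost δB. Its reward is B with probability 1−δ, and 0 otherwise. Its reservation price is $h=B(1-2\delta)/(1-\delta)\ge B/2$.
- n free boxes of type P and n of type Q. The reward law of type w has mass ε/B at 2B, has the component $\varepsilon\nu_w$, and puts the remaining mass at 0.
- n−1 free *fillers*. Each has reward B/2 with probability 8ε/B, and 0 otherwise.

Call the fillers and the typed boxes *small*. Each has mean reward at most 4ε and is nonzero with probability O(ε). Below, O(·) is uniform in B and in the strategy. The symbol o(1) denotes a term that tends to 0 as $B\to\infty$, uniformly in the strategy. We take $b+1\le\sqrt B<B/2$.

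*Step 3. The value of a strategy.* Let Y be the largest reward found so far in the added boxes, initially 0, and let $\bar Z=\min\{Z,\sqrt B\}$. Define the *modified payoff* to be the final $\max\{Y,\bar Z\}$ minus the cost paid. The true payoff exceeds it by at most $(Z-\sqrt B)^+$, whose expectation is o(1). The true payoff is at least the modified one if boxes 1 and 2 are both opened or if $Y\ge\sqrt B$.

Let D be the conditional expectation of $\max\{Y,\bar Z\}$ given the history, and put

$$\Phi=\begin{cases}\delta D+(1-\delta)\max\{Y,h\}&\text{while the gate is closed,}\\ D-\delta B&\text{after it is opened.}\end{cases}$$

The initial value $\Phi_0$ does not depend on the strategy. The following facts are immediate from the definition.

1. Opening box 1 or box 2 leaves Φ unchanged in expectation.
2. Opening the gate changes Φ in expectation by $(1-\delta)(\max\{Y,B\}-\max\{Y,h\})-\delta B$. This is at most 0, and equals 0 if $Y\le h$.
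3. Opening a small box raises Φ in expectation by an amount between 0 and 4ε.
4. On stopping, Φ is at least the conditional expectation of the modified payoff. The gap is 0 if the gate is open or $Y\ge h$. It is at least $(1-\delta)(h-\sqrt B)$ if the gate is closed and Y = 0.

Suppose all small boxes opened so far have shown 0, and let $\bar g_w$ be the conditional expectation of $g_w(Z)$. Up to o(1), the expected increase in fact 3 is as follows.

| state of the gate | box of type w | filler |
|---|---|---|
| closed | $\varepsilon(1+2\delta+\delta\bar g_w)=\varepsilon\delta(C+3+\bar g_w)$ | $4\varepsilon\delta$ |
| showed B | $\varepsilon$ | $0$ |
| showed 0 | $\varepsilon(2+\bar g_w)$ | $4\varepsilon$ |

Given $(X_1,X_2)$, consider the two runs of the strategy in which every small box contains 0. In the *high run* the gate contains B, and in the *low run* it contains 0. They agree until the gate is opened, and they have probabilities δC and δ. Define the *score* Γ to be C times the number of typed boxes opened in the high run, plus the following amounts for the boxes opened in the low run:

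- 4 for each filler;
- $3+g_w(Z)$ for each box of type w opened before the gate;
- $2+g_w(Z)$ for each box of type w opened after the gate.

If these runs never open the gate, set Γ = 0. We claim that

$$(13)\qquad \text{value of the strategy}\le\Phi_0+\varepsilon\delta\,E\Gamma+O(\varepsilon^2)+o(1).$$

To see this, sum the expected increments of Φ. Some small box is nonzero with probability O(ε), and the increments in fact 3 total at most 4Mε. So computing these increments along the two runs makes an error $O(\varepsilon^2)$. Each decision to open a box is determined by the history, so $\bar g_w$ may be replaced by $g_w(Z)$ under the expectation. The table then gives the score. If the runs never open the gate, the actual run coincides with them with conditional probability at least 1/2. For large B the gap in fact 4 then outweighs all the increments, which justifies setting Γ = 0. This proves (13).

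*Step 4. Beginning with box 2.* Consider the following strategy. Open box 2, and then the n boxes of a type that attains $\psi_2$. Stop if 2B has been found, and otherwise open the gate. If it shows B, open the n boxes of the other type. If it shows 0, open box 1 and all the fillers.

This uses at most M openings. It loses nothing in facts 2 and 4, and its true payoff is at least its modified payoff. So it attains the right side of (13), up to the same error terms, with

$$(14)\qquad E\Gamma=2nC+4(n-1)+n(3+E\psi_2).$$

*Step 5. Strategies that never open box 2 while box 1 is closed.* Condition on $X_1$. This determines whether the two runs open box 2 while the gate is closed.

Suppose they do. Then either Γ = 0, or boxes 1, 2 and the gate are all opened, which leaves at most 2n−1 openings for small boxes. Hence $\Gamma\le(2n-1)(C+4)<2nC$.

Suppose they do not. Then the boxes opened before the gate are determined by $X_1$. Each typed box among them contributes at most $3+\psi_1$ to the conditional expectation of the low-run amounts. Each typed box opened later contributes at most 3. If the gate is opened, the low run contains at most 2n+1 small boxes, of which at most n−1 are fillers. The high run contains at most 2n typed boxes.

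Since $3+\psi_1\le4$, in both cases the conditional expectation of Γ is at most $2nC+4(n-1)+(n+2)(3+\psi_1)$. Thus

$$(15)\qquad E\Gamma\le2nC+4(n-1)+(n+2)(3+E\psi_1).$$

By (12), the score (14) exceeds this bound by at least $n\Delta-8>0$. Choose ε so small, and then B so large, that $\varepsilon\delta(n\Delta-8)$ exceeds the error terms. Then no strategy of the kind considered in this step is optimal.

Now take an optimal strategy given by (4) that selects box 2 only when it is the only maximizing action. It must reach a state in which box 1 is closed and box 2 is selected. The problem that starts from this state is the one required.

*Proof of (c):* Suppose (2) fails at $a<b$, so that $F_1(a)F_2(b)>0$. If $F_1\le F_2$, then $F_2(a)>0$. If $F_2$ is continuous and $F_2(a)=0$, choose $a'\in(a,b)$ with $0<F_2(a')<F_1(a)F_2(b)$; then (2) fails at $a'<b$ as well. In either case (b) applies, and (a) gives the converse. □

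The values in (4) are continuous in the costs and discount factors. So the strict preference in (b) persists for small positive costs with $c_1<c_2$, and under slight discounting. The theorem does not treat unequal time lags within the pair, and it does not claim that (2) is necessary at one prescribed pair of positive costs.

Call a list of boxes a *priority chain* if its members have a common discount factor and nondecreasing costs, and each is related to the next by (2). Equal-cost, equal-lag boxes from a family with monotone likelihood ratio are an example.

**COROLLARY 1.** Suppose the boxes are partitioned into p priority chains of lengths $N_1,\dots,N_p$. Then some optimal strategy opens the boxes of each chain in their listed order. If the rewards and $y_0$ take s values in all, such a strategy and its value can be computed in $O\big(ps^2\prod_k(N_k+1)\big)$ arithmetic operations.

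*Proof:* By Theorem 1(a), the inner maximum in (4) may be restricted to the first closed box of each chain. Then at most $\prod_k(N_k+1)$ sets L occur, and each determines m. For each L and each of the s values of y, there are at most p expectations of at most s terms to compute. □

In particular, the problem is solvable in polynomial time if all but a bounded number of the boxes form one priority chain, whatever the exceptional boxes are.

## PROBLEM WITH ONE EXCEPTIONAL BOX

A chain in the sense of (1) behaves quite differently. If it contains all the boxes, Pandora's Rule is optimal. One further box is enough to make the problem intractable.

**THEOREM 2.** Computing the optimal value for finitely supported rewards with rational data is NP-hard. This remains so when $M=N-1$, $y_0=0$, all $\beta_i=c_i=1$, and

$$F_1\le F_2\le\cdots\le F_{N-1},\qquad h_1=h_2=\cdots=h_{N-1}.$$

*Proof:* Take a loopless directed graph on $\{1,\dots,n\}$ with adjacency matrix $(a_{jk})$. It is NP-hard to find the largest number of arcs that point forward in a linear order of the vertices; this is the feedback arc set problem [13]. We may assume that n exceeds any fixed constant. All O(·) constants below are absolute. Put $N=n+2$, $M=n+1$, and

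$$\varepsilon=n^{-6},\qquad\gamma=\varepsilon^2,\qquad\theta=\varepsilon^6,\qquad\sigma=\theta\gamma/8 .$$

*Step 1. The boxes.* For $1\le j,k\le n$ let

$$V_{jk}=2(2n+1-j-k)+a_{jk},\qquad V_{j,n+1}=0 .$$

These numbers fall by at least 1 when either index rises by 1, and $2\le V_{jk}\le4n$ for $k\le n$. Define independent variables $\xi_j$ as follows.

- For $j\le n$, $\xi_j$ equals 2k with probability $\varepsilon(V_{jk}-V_{j,k+1})$ for $k=1,\dots,n$. It equals 2j−1 with probability $\varepsilon^2$, and 0 otherwise.
- $\xi_N$ equals each of $1,3,\dots,2n-1$ with probability θ, and 0 otherwise.
- $\xi_{n+1}$ is obtained from a copy of $\xi_N$ by adding ±1, with equal probabilities, whenever the copy is nonzero.

For $j,k\le n$,

$$P(\xi_j\ge2k)=\varepsilon V_{jk}+\varepsilon^2I(j>k),\qquad P(\xi_j\ge2k-1)=\varepsilon V_{jk}+\varepsilon^2I(j\ge k).$$

Both probabilities decrease in j and exceed nθ. Hence $\xi_1,\dots,\xi_{n+1}$ are stochastically decreasing. Writing $g_j(y)=E(\xi_j-y)^+$, we have, for integers $0\le y\le2n$,

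$$(16)\qquad g_{n+1}(y)=g_N(y)+\tfrac{\theta}{2}I(y\text{ odd}).$$

Put $q=\gamma/(1+\gamma)$ and $B=2n+1+1/q$. Box j contains $\xi_j$ with probability 1−q. With probability q it contains instead a prize, equal to B if $j<N$ and to $B+\theta/8$ if $j=N$. The first N−1 boxes are stochastically ordered and have reservation price 2n+1, while $h_N=2n+1+\theta/8<B$.

*Step 2. The objective.* It is optimal to stop on finding a prize. Until then every $K_j(y)$ is positive, so it is optimal to continue while an opening remains. A strategy of this form is described by the way it would open M boxes if it saw only the $\xi_j$. In that run let J be the box left closed and Y the largest value seen. If $J\ne N$, let t be the position of box N. The value of the strategy is

$$\sum_{s=1}^M(1-q)^{s-1}(qB-1)+\frac{q\theta}{8}E[(1-q)^{t-1};J\ne N]+(1-q)^MEY .$$

The variable $\xi_J$ is never observed, so $EY=E\max_j\xi_j-Eg_J(Y)$. The value is therefore a constant, computable in polynomial time, plus $(1-q)^M\Lambda$, where

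$$(17)\qquad \Lambda=\sigma E[(1+\gamma)^{M-t};J\ne N]-Eg_J(Y).$$

*Step 3. An upper bound.* Let $Z=\max\{\xi_1,\dots,\xi_n\}$. Suppose $\xi_{n+1}=\xi_N=0$. If $J=N$, then $g_J(Y)=g_N(Z)$. If $J\ne N$, stochastic dominance and $Y\le Z$ give $g_J(Y)\ge g_{n+1}(Z)$. The supposition fails with probability at most 2nθ, and $0\le g_{n+1}\le2n^2\theta$. Hence, by (16),

$$(18)\qquad \Lambda\le-Eg_N(Z)+E\big[\sigma(1+\gamma)^{M-t}-\tfrac\theta2I(Z\text{ odd});\,J\ne N\big]+O(n^3\theta^2),$$

where J and t now refer to the run with $\xi_{n+1}=\xi_N=0$.

Call a state *safe* if its current maximum y is even and every closed box $j\le n$ has $2j-1<y$. In a safe state Z is certainly even. In any other state Z is odd with conditional probability at least $\varepsilon^2/2$, because all the closed boxes among $1,\dots,n$ contain 0 with probability at least 1/2. Since $(1+\gamma)^n\le2$, opening box N in an unsafe state contributes at most $2\sigma-\theta\varepsilon^2/4=0$ to the middle term of (18).

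If box N is opened in a safe state, let ρ be the number of boxes among $1,\dots,n$ that are closed at that moment; then $M-t\le\rho$. Otherwise put ρ = 0. Using $(1+\gamma)^\rho\le1+\gamma\rho+n^2\gamma^2$, we get

$$(19)\qquad \Lambda\le-Eg_N(Z)+\sigma P(Z\text{ even})+\sigma\gamma E\rho+O(\sigma n^2\gamma^2+n^3\theta^2).$$

Let ≺ be the order in which the strategy opens boxes $1,\dots,n$ when it sees only zeros, with an unopened box placed last. If $\xi_1,\dots,\xi_n$ are all zero, then ρ = 0. Suppose the only nonzero one is $\xi_j=2k$. Then ρ > 0 requires that j be opened before N, and

$$(20)\qquad \rho\le\#\{j'\mid j\prec j',\ j'\le k\}.$$

All other outcomes have total probability $O(n^4\varepsilon^2)$. Summing (20) over j and k gives

$$(21)\qquad E\rho\le\varepsilon\sum_{j\prec j'}V_{jj'}+O(n^5\varepsilon^2).$$

*Step 4. A matching strategy.* Given any order ≺, open boxes $1,\dots,n$ in that order until a nonzero value appears. After that, give preference to the closed boxes $j\le n$ for which 2j−1 exceeds the current maximum. At the first safe state, open box N and then the rest of $1,\dots,n$. If no safe state occurs, open box n+1 last.

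This strategy leaves box n+1 closed when Z is even, and box N when Z is odd. Since $Y\ge Z$, equation (16) gives $g_J(Y)\le g_N(Z)$. When Z is even we have $M-t=\rho$, and (20) holds with equality on the outcomes to which it applies. So this strategy attains (19) and (21) up to their error terms.

It follows that

$$\max\Lambda=-Eg_N(Z)+\sigma P(Z\text{ even})+\sigma\gamma\varepsilon\Big(\max_\prec\sum_{j\prec j'}V_{jj'}+O(n^5\varepsilon)\Big).$$

The first two terms are computable in polynomial time, and $n^5\varepsilon=1/n$. Finally, $\sum_{j\prec j'}V_{jj'}$ equals $\sum_{j<j'}2(2n+1-j-j')$ plus the number of arcs pointing forward in ≺. The optimal value therefore determines the largest number of forward arcs, by rounding. □
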